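\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\E}{{\rm E}}
\newcommand{\V}{{\rm V}}
\newcommand{\PP}{{\rm P}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ol}{\overline}

\title{The likelihood ratio test for common principal components\\ in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study bounds the null distribution of Flury's likelihood ratio statistic for common principal components in $k$ normal populations, when the dimension $p$ grows with the smallest number of degrees of freedom $n\ge p$.
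The statistic is shown to be stochastically at most its classical chi-square limit plus $O_P(kp^3/n)$, provided that $\log k=O(p)$ and that either $kp^2=O(n)$ or the population condition numbers are bounded.
The eigenvalues may be tied or arbitrarily close, and the order $kp^3/n$ cannot be improved.
As an application, for fixed $k$, the size of the chi-square test over the whole null hypothesis tends to the nominal level if and only if $p^2/n\to0$.
For fixed $k$ and bounded condition numbers, an explicit correction of the critical value keeps the level asymptotically whenever $p/n\to0$.
\end{abstract}

\textbf{keywords}: common principal components model; high dimension; likelihood ratio test; Wilks' phenomenon; Wishart distribution.\par
\textbf{MSC2020 subject classifications}: primary 62H15, 62H25; secondary 60E15, 62F05.

\section{Introduction}

This paper determines how fast the dimension may grow before the likelihood ratio test of the common principal components (CPC) hypothesis loses its level, and gives a correction that works beyond that point.

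The CPC hypothesis states that $k$ covariance matrices have a common orthonormal eigenbasis.
It follows equality and proportionality in Flury's hierarchy \cite{F88}.
Flury \cite{F84,F86} derived its likelihood ratio test and the asymptotic theory for fixed dimension $p$ and identifiable eigenvectors.
Later fixed-dimensional procedures include those of Boik \cite{Boik} and Hallin et al.\ \cite{HPV}.
Tsukuda and Matsuura \cite{TM} took up the problem in high dimensions.
The likelihood ratio does not exist when $p$ exceeds the degrees of freedom $n$, so they built a test from traces of products of Wishart matrices.
This leaves the range in which $p$ grows but $p\le n$.
There Flury's statistic is well defined, and one needs to know whether its critical value can be trusted.

When the likelihood ratio has a closed form, as for equality, sphericity and independence, this range is well understood; see Bai et al.\ \cite{BJYZ}, Jiang and Yang \cite{JY}, and Dette and D\"ornemann \cite{DD}.
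The closest result to ours is that of He et al.\ \cite{HMZX}, who found the boundary $p^2/n\to0$ for the chi-square approximation of several such covariance tests.
Those statistics are pivotal and have explicit moments.
Flury's statistic is the value of a nonconvex minimization over the orthogonal group, and its null distribution depends on the eigenvalues.
Moreover, the null hypothesis is singular where eigenvalues are tied.
Drton \cite{Drton} showed that singularities can move a likelihood ratio statistic in either direction, and Paindaveine et al.\ \cite{PRV} studied the effect of near ties on tests for a principal direction.
In high dimensions, near ties cannot be avoided if the eigenvalues are bounded.

We prove that Flury's statistic exceeds its chi-square limit by at most $O_P(kp^3/n)$ in the stochastic order, with no condition on the gaps between eigenvalues.
We assume that $\log k=O(p)$, and that either $kp^2=O(n)$ or the condition numbers are bounded.
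A lower bound shows that this order is attained.
For fixed $k$ it follows that the chi-square test has asymptotically correct size over the whole null hypothesis exactly when $p^2/n\to0$.

The starting point is that changing the signs of the common eigenvectors preserves the model, which forces its mean curvature to vanish.
The distance from a Brownian motion to a minimal submanifold can be compared with a Bessel process; see Thompson \cite{Th}.
We imitate that comparison, with the sample size in the role of time.
A reduction to Gaussian noise is not available, since a Wishart matrix is close to a Gaussian one in total variation only if $p^3/n\to0$ \cite{BDER,JL}.
The main difficulty is a skewness term whose direct bound is of order $kp^{5/2}/\sqrt n$.
We cancel it by comparing two integrations by parts, one in the whole sample space and one conditional on the maximum likelihood estimator.
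The second is only approximate, but its error is compensated by the amount by which the test is conservative.

Section~\ref{s2} states the main results and derives the upper bounds from two lemmas.
Section~\ref{s3} applies them to testing.
Section~\ref{s4} collects preliminary results, and Section~\ref{s5} completes the proofs.

\section{Bounds for the null distribution}\label{s2}

\subsection{Problem setting and assumption}

Let $k,p\ge2$, and let $n_iS_i\sim W_p(n_i,\Sigma_i)$ $(i=1,\dots,k)$ be independent Wishart matrices with positive definite $\Sigma_i$.
The degrees of freedom may be any real numbers with $n=\min_in_i\ge p$.
The CPC hypothesis is
\[ \mathcal H_0:\ \Sigma_i\Sigma_j=\Sigma_j\Sigma_i\quad\text{for all }i,j. \]
Flury's statistic and its nominal degrees of freedom are
\begin{equation}\label{T}
T=\min_{U\in O(p)}\sum_{i=1}^kn_i\log\frac{\det\diag(U'S_iU)}{\det S_i},\qquad \nu=\frac{(k-1)p(p-1)}2 .
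\end{equation}
Put
\[ N=kp^2,\qquad \eta=\sqrt{p/n},\qquad \rho=N\eta^2=kp^3/n, \]
so that $N/8\le\nu\le N/2$.
Fix $K\ge1$.

\begin{ass}\label{a1}
The hypothesis $\mathcal H_0$ holds, $\log k\le Kp$, and at least one of the following holds:
\begin{itemize}
\item[(a)] $kp^2\le Kn$;
\item[(b)] $\lambda_{\max}(\Sigma_i)\le K\lambda_{\min}(\Sigma_i)$ for every $i$.
\end{itemize}
\end{ass}

Positive constants $c,C$, and those implied by $\lesssim$ and $O(\cdot)$, depend only on $K$ unless stated otherwise.
They may change from line to line.

\begin{prop}\label{p1}
Under Assumption~\ref{a1}, $\E[T]\lesssim N$.
Moreover, there is $C_0=C_0(K)$ such that $\V[T]\lesssim N$ if $n\ge C_0p$.
\end{prop}

The proof is given in Section~\ref{s5}.
We take $C_0$ large enough for Lemma~\ref{mom} below.

\subsection{Main results}

\begin{thm}\label{main}
Under Assumption~\ref{a1}, for all $x\in\mathbb R$ and $\omega\ge1$,
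\begin{align}
\E[T]&\le\nu+C\frac{kp^3}n,\label{m1}\\
\PP(T>x)&\le\PP(\chi^2_\nu>x)+C\Big(\frac{\sqrt k\,p^2}n\Big)^{1/11},\label{m2}\\
\PP\Big(T>x+\omega\frac{kp^3}n\Big)&\le\PP(\chi^2_\nu>x)+C\omega^{-1/12}.\label{m3}
\end{align}
\end{thm}

\begin{proof}
If $n<C_0p$, then $N\lesssim\rho$, so \eqref{m2} is trivial and the other claims follow from $\E[T]\lesssim N$ and Markov's inequality.
Hence let $n\ge C_0p$.
For $t\ge0$, let $T_t$ be the statistic for the same $\Sigma_i$ and degrees of freedom $e^tn_i$.
Assumption~\ref{a1} continues to hold.
Put
\[ \mu_t=\E[T_t]-\nu,\qquad\rho_t=e^{-t}\rho,\qquad \mathcal L\varphi(y)=2y\varphi''(y)+(\nu-y)\varphi'(y). \]
In Section~\ref{s5} we define numbers $q_t\ge0$ and prove the following two lemmas.

\begin{lem}\label{l1}
It holds that $\mu_t'\ge\mu_t-\frac12(\mu_t)_++cq_t-C\rho_t$.
\end{lem}

\begin{lem}\label{l2}
If $\varphi:[0,\infty)\to[0,1]$ is nondecreasing with two bounded continuous derivatives, then
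\[
\frac d{dt}\E[\varphi(T_t)]\ge-\E[\mathcal L\varphi(T_t)]-\frac{C\rho_t}{\sqrt N}
-C\big(\|\varphi'\|_\infty+\sqrt N\|\varphi''\|_\infty\big)\big(\rho_t+\sqrt{\rho_t}+\sqrt{\rho_tq_t}\big).
\]
\end{lem}

Suppose that $\mu_s>2C\rho_s$ for some $s$, with $C$ as in Lemma~\ref{l1}.
Then $\mu_t-2C\rho_s$ grows exponentially for $t\ge s$, which contradicts Proposition~\ref{p1}.
Thus $\mu_t\le2C\rho_t$ for all $t$, and \eqref{m1} follows.
Lemma~\ref{l1} now gives
\begin{equation}\label{intq}
cq_t\le\mu_t'-\mu_t+C\rho_t,\qquad \int_0^\infty e^{-t}(\mu_t'-\mu_t+C\rho_t)\,dt\le-\mu_0+C\rho .
\end{equation}

Put $\varepsilon=\rho/\sqrt N=\sqrt k\,p^2/n$ and $\ell=(-\mu_0)_+/\sqrt N$.
For \eqref{m2} we may assume that $\varepsilon\le1$.
Given $0<\theta\le1$, choose a smooth nondecreasing $\varphi$ with
\[ 1_{(x,\infty)}\le\varphi\le1_{(x-\theta\sqrt N,\infty)},\qquad \|\varphi'\|_\infty+\sqrt N\|\varphi''\|_\infty\lesssim\theta^{-2}N^{-1/2}. \]
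Let
\[ \varphi_t(y)=\mathcal P_t^\nu\varphi(y)=\E\big[\varphi\big(\|e^{-t/2}z+(1-e^{-t})^{1/2}G\|^2\big)\big],\qquad \|z\|^2=y,\quad G\sim N_\nu(0,I). \]
This semigroup has generator $\mathcal L$ and stationary law $\chi^2_\nu$.
The Poisson mixture formula for the noncentral chi-square law gives $(\mathcal P_t^\nu\varphi)'=e^{-t}\mathcal P_t^{\nu+2}\varphi'$.
Hence $\varphi_t$ is nondecreasing and $\|\varphi_t^{(j)}\|_\infty\le e^{-jt}\|\varphi^{(j)}\|_\infty$.
By stationarity and $\E[T_t]\lesssim N$, it follows that $\E[\varphi_t(T_t)]\to\E[\varphi(\chi^2_\nu)]$.

When $\E[\varphi_t(T_t)]$ is differentiated, the term $\partial_t\varphi_t=\mathcal L\varphi_t$ cancels the first term in Lemma~\ref{l2}.
Integrating, and using \eqref{intq} and the Cauchy--Schwarz inequality, we obtain
\[ \E[\varphi(T)]\le\E[\varphi(\chi^2_\nu)]+C\theta^{-2}\sqrt{\varepsilon(1+\ell)}. \]
An interval of length $\theta\sqrt N$ has $\chi^2_\nu$-probability $O(\sqrt\theta)$.
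Optimizing in $\theta$ therefore gives
\[ \PP(T>x)-\PP(\chi^2_\nu>x)\lesssim\{\varepsilon(1+\ell)\}^{1/10}. \]
The left-hand side is also at most $C\ell^{-2}$.
To see this, apply Chebyshev's inequality to $T$ if $x\ge\nu-\ell\sqrt N/2$, and to $\chi^2_\nu$ otherwise.
Use the first bound if $\ell\le\varepsilon^{-1/21}$ and the second if not.
This proves \eqref{m2}.

For \eqref{m3} we may assume that $\omega$ is large.
Split at $x=\nu-\omega\rho/2$.
By \eqref{m1}, the same Chebyshev argument bounds $\PP(T>x+\omega\rho)-\PP(\chi^2_\nu>x)$ by $C(\omega\varepsilon)^{-2}$.
Use this bound if $\varepsilon\ge\omega^{-22/23}$, and \eqref{m2} otherwise.
\end{proof}

The next theorem shows that the order $kp^3/n$ is attained.
Let $X_{ij}\sim\chi^2_j$ be independent for $2\le i\le k$ and $1\le j\le p-1$, and put
\[ X=\sum_{i,j}X_{ij}\sim\chi^2_\nu,\qquad X^*=\sum_{i,j}\frac j{2n_i}X_{ij}. \]
Then
\begin{equation}\label{xstar}
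\E[X^*]=\frac{p(p-1)(2p-1)}{12}\sum_{i=2}^k\frac1{n_i},\qquad \V[X^*]\lesssim p^{-2}(\E[X^*])^2 .
\end{equation}

\begin{thm}\label{low}
Fix $k,p,n_2,\dots,n_k$, and let $\Sigma_2=\dots=\Sigma_k=I_p$.
Consider either of the following limits:
\begin{itemize}
\item[(a)] $n_1$ is fixed, $\Sigma_1=\diag(s,s^2,\dots,s^p)$, and $s\to\infty$;
\item[(b)] $\Sigma_1$ is fixed with distinct eigenvalues, and $n_1\to\infty$.
\end{itemize}
Then $T$ converges in distribution to a continuous law that is stochastically at least as large as that of $X+X^*$.
\end{thm}

The proof is given in Section~\ref{s5}.
If $n_2=\dots=n_k=n$, then $\E[X^*]$ has order $kp^3/n$.
Limit (a) is available in every design.
Limit (b) is compatible with Assumption~\ref{a1}(b) for every $K>1$.

\section{Testing for the common principal components model}\label{s3}

\subsection{Problem setting}

Suppose that the $i$-th sample consists of $n_i+1$ observations from a $p$-variate normal population with unknown mean and covariance matrix $\Sigma_i$.
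Let $S_i$ be its sample covariance matrix.
In this section $k$ and $\alpha\in(0,1)$ are fixed, $n\to\infty$, and $2\le p\le n$.
The ratios of the sample sizes are unrestricted.
Let $c_{\nu,\alpha}$ be the upper $\alpha$-quantile of $\chi^2_\nu$.
The size of Flury's test is
\[ \alpha^*=\sup_{\mathcal H_0}\PP(T>c_{\nu,\alpha}), \]
where the supremum is over all commuting positive definite $\Sigma_1,\dots,\Sigma_k$.

\subsection{Test procedures}

\begin{cor}\label{thr}
It holds that $\alpha\le\alpha^*\le\alpha+C_k(p^2/n)^{1/11}$, where $C_k$ depends only on $k$.
Moreover,
\[ \alpha^*\to\alpha\quad\text{if and only if}\quad p^2/n\to0, \]
and $\alpha^*\to1$ if $p^2/n\to\infty$.
\end{cor}

\begin{proof}
If $p^2\le n$, then Assumption~\ref{a1} holds with $K=k$ throughout $\mathcal H_0$, and \eqref{m2} gives the upper bound.
Otherwise the upper bound is trivial.

Label the groups so that $n_2=n$.
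Theorem~\ref{low}(a) gives $\alpha^*\ge\PP(X+X^*>c_{\nu,\alpha})\ge\alpha$.
Consider a subsequence on which $p^2/n$ is bounded away from zero, so that $p\to\infty$.
Then $(X-\nu)/\sqrt{2\nu}$ is asymptotically standard normal.
By \eqref{xstar}, $X^*/\sqrt{2\nu}\ge c_kp^2/n$ with probability tending to one, for some $c_k>0$.
The remaining claims follow.
\end{proof}

Beyond this threshold, we propose to reject $\mathcal H_0$ if
\begin{equation}\label{corr}
T>c_{\nu,\alpha}+\frac{kp^3}n\log\frac np .
\end{equation}
The correction is $o(\nu)$ whenever $p/n\to0$.

\begin{cor}
Suppose that $p/n\to0$.
\begin{itemize}
\item[(i)] Under $\mathcal H_0$, the test \eqref{corr} rejects with probability at most $\alpha+o(1)$, uniformly over matrices whose condition numbers are at most $K$.
\item[(ii)] If all eigenvalues of all $\Sigma_i$ lie in $[1/K,K]$ and $n\|\Sigma_1\Sigma_2-\Sigma_2\Sigma_1\|_F^2/p^2\to\infty$, then its power tends to one.
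\end{itemize}
\end{cor}

\begin{proof}
Part (i) is \eqref{m3} with $\omega=\log(n/p)$, after enlarging $K$ to at least $\log k$.

For (ii), let $M_1,\dots,M_k$ be the fitted commuting matrices.
The eigenvalues of $M_i$ are Rayleigh quotients of $S_i$.
Hence, with probability tending to one, all eigenvalues of $S_i$ and $M_i$ lie in $[1/(2K),2K]$.
On this event,
\[ n\sum_i\|S_i-M_i\|_F^2\lesssim T,\qquad \|\Sigma_1\Sigma_2-\Sigma_2\Sigma_1\|_F\lesssim\sum_{i=1}^2\|\Sigma_i-M_i\|_F . \]
Since $\|S_i-\Sigma_i\|_F=O_P(p/\sqrt n)$, we have $T/p^2\to\infty$ in probability.
The critical value divided by $p^2$ stays bounded.
\end{proof}

\begin{rem}
A two-sided chi-square approximation cannot hold uniformly.
For $p=2$ and $\Sigma_i=I_2$, the limit of $T$ is the smaller eigenvalue of a $W_2(k,I_2)$ matrix.
\end{rem}

\begin{rem}
We do not determine the best constant in \eqref{m1}, and the exponents in \eqref{m2} and \eqref{m3} are not optimized.
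We also do not know whether the bound on the condition numbers can be removed when $kp^2/n\to\infty$.
Corollary~\ref{thr} does not use that bound.
\end{rem}

\section{Preliminary results}\label{s4}

\subsection{Results for log-concave measures}

\begin{lem}\label{lc}
Let $\pi\propto we^{-\Phi}$ be a probability density in a Euclidean space, where $w$ is log-concave and $\Phi$ is smooth with positive definite Hessian on an open convex set containing $\{w>0\}$.
\begin{itemize}
\item[(i)] For locally Lipschitz $f\in L^2(\pi)$, $\V_\pi[f]\le\E_\pi[\nabla f'(\nabla^2\Phi)^{-1}\nabla f]$.
\item[(ii)] Suppose that the support of $w$ is a compact subset of that open set. Let $g$ be a linear isometry with $w\circ g=w$. Then $R\sim\pi$ can be coupled with a copy $R^*$ of $gR$ so that $\E[\nabla\Phi(R)'(R^*-R)]\ge0$.
\end{itemize}
\end{lem}

\begin{proof}
Part (i) is the Brascamp--Lieb inequality \cite{BL}.
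Part (ii) follows from a known transport inequality \cite{BoL,CE}, whose proof we recall.
On the support of $w$, put
\[ c_s(x,y)=\frac{(1-s)\Phi(x)+s\Phi(y)-\Phi((1-s)x+sy)}{s(1-s)} . \]
As $s\downarrow0$, this converges uniformly to $c_0(x,y)=\Phi(y)-\Phi(x)-\nabla\Phi(x)'(y-x)$.
For continuous $f$, let $f_s(y)=\min_x\{f(x)+c_s(x,y)\}$.
The Pr\'ekopa--Leindler inequality gives
\[ \big(\E_\pi[e^{-sf}]\big)^{1-s}\big(\E_\pi[e^{(1-s)f_s}]\big)^s\le1 . \]
Letting $s\downarrow0$ yields $\log\E_\pi[e^{f_0}]\le\E_\pi[f]$.
If $\pi^*$ is the law of $gR$, the entropy inequality then gives $\E_{\pi^*}[f_0]-\E_\pi[f]\le{\rm KL}(\pi^*\|\pi)$.
By Kantorovich duality, some coupling satisfies
\[ \E[c_0(R,R^*)]\le{\rm KL}(\pi^*\|\pi)=\E[\Phi(R^*)]-\E[\Phi(R)], \]
where the equality uses $w\circ g=w$.
This is the claim.
\end{proof}

\subsection{Results for the maximum likelihood estimator}

We identify a $k$-tuple of $p\times p$ matrices with a block diagonal matrix.
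Let $\mathbb S$ be the space of symmetric tuples.
Define
\[ \tau(X)=\frac12\sum_in_i\tr X_i,\qquad |X|^2=\tau(XX'), \]
and let $\|X\|$ be the operator norm.
On $\mathbb S$ we use the inner products
\[ \ip XY=\tau(XY),\qquad \ip XY_M=\tau(M^{-1}XM^{-1}Y). \]
Gradients on $\mathbb S$ refer to the first one.
Define operators on $\mathbb S$ by $L_XY=(XY+YX')/2$ and $P_XY=XYX'$.

Let $\mathcal V$ be the set of commuting positive definite tuples, and put
\[ D(S,M)=\tau(M^{-1}S-I)-\tau(\log S)+\tau(\log M). \]
Minimizing over the eigenvalues first shows that $T=2u(S)$, where $u(S)=\min_{M\in\mathcal V}D(S,M)$.

Let $\mathcal V_0\subset\mathcal V$ consist of the tuples whose joint eigenspaces are all one-dimensional.
It is a smooth manifold of dimension $d=kp+p(p-1)/2$ and codimension $\nu$.
For $M\in\mathcal V_0$, let $\mathcal T_M$ be the tangent space.
With respect to $\ip\cdot\cdot_M$, let $\mathcal N_M$ be its orthogonal complement and $\Pi$ the orthogonal projection onto $\mathcal N_M$.

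The derivative of $D(S,\cdot)$ at $M$ in direction $\xi$ is $-\ip{S-M}\xi_M$.
Thus $M$ is a critical point of $D(M+R,\cdot)$ on $\mathcal V_0$ exactly when $R\in\mathcal N_M$.
Let $J_M(R)$ be the Hessian at this critical point, as an operator on $(\mathcal T_M,\ip\cdot\cdot_M)$.
It is affine in $R$, and $J_M(0)=\Id$.

If $U$ diagonalizes $M$, let $G_M$ be the group of conjugations of all blocks by a matrix $U\diag(\pm1,\dots,\pm1)U'$.
It fixes $M$ and preserves $\mathcal V$, $D$, $\ip\cdot\cdot_M$ and $\mathcal N_M$.

\begin{lem}\label{sym}
For $R\in\mathcal N_M$, the average of $gR$ over $g\in G_M$ is zero, and
\[ \tr(M_i^{-1}R_i)=0,\qquad \tr L_{RM^{-1}}=\tr(\Pi L_{RM^{-1}})=0,\qquad \tr J_M(R)=d . \]
\end{lem}

\begin{proof}
The average lies in $\mathcal N_M$.
It is diagonal in the basis $U$, so it also lies in $\mathcal T_M$ and must be zero.
Hence every $G_M$-invariant linear functional vanishes on $\mathcal N_M$.
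The first three expressions and $\tr J_M(R)-d$ are such functionals.
\end{proof}

The next lemma is a form of the exact density formula for maximum likelihood estimators; compare Hillier and Armstrong \cite{HA}.
The sets $\mathcal C_M$ are the logarithmic Voronoi cells of \cite{AH}.

\begin{lem}\label{fib}
The function $u(S)+\tau(\log S)$ is concave.
For almost every $S$, the minimizer $M$ is unique and lies in $\mathcal V_0$, and $\nabla u=M^{-1}-S^{-1}$.
If $S$ has density proportional to $e^{-\Phi}$, then, given $M$, the residual $R=S-M$ has density proportional to $w_M(R)e^{-\Phi(M+R)}$ on $\mathcal N_M$, where $w_M$ is log-concave and $G_M$-invariant.
\end{lem}

\begin{proof}
The function is a minimum of affine functions with gradients $M^{-1}$.
It is therefore concave, and the minimizer is unique wherever it is differentiable.

Suppose that a minimizer has $r<p$ joint eigenspaces, of dimensions $p_l$ and with eigenvalues $\lambda_{il}$.
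Put $f=\sum_{l<m}p_lp_m$.
We may vary the eigenvalues in any orthonormal basis adapted to these spaces.
Hence the corresponding diagonal blocks of each $R_i$ vanish.
Varying the basis gives
\[ \sum_in_i(\lambda_{il}^{-1}-\lambda_{im}^{-1})(R_i)_{lm}=0\qquad(l<m), \]
which imposes $f$ independent conditions on the $kf$ remaining entries.
Such $S$ lie in finitely many smooth images of manifolds of dimension $f+kr+(k-1)f<kp(p+1)/2$.
They form a null set.

Let $\mathcal C_M$ be the set of $R\in\mathcal N_M$ for which $M+R$ is positive definite and has $M$ as a minimizer.
This set is convex, because the inequalities $D(S,M)\le D(S,\tilde M)$ are linear in $S$.
On it $J_M(R)$ is nonnegative definite.
Differentiating the critical point equation gives $(\Id-\Pi)\,dS=J_M(R)\,dM$.
Hence the Jacobian of $(M,R)\mapsto M+R$ is $\det J_M(R)$ times a function of $M$.
The area formula and almost everywhere uniqueness give the stated density with $w_M=1_{\mathcal C_M}\det J_M$.
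This function is invariant, and it is log-concave because $J_M$ is affine.
\end{proof}

\subsection{Results for Wishart matrices}

From here until the proof of Theorem~\ref{low}, Assumption~\ref{a1} is in force.
We transform $S$, $M$ and $\mathcal V$ by $X\mapsto\Sigma^{-1/2}X\Sigma^{-1/2}$, conjugate $G_M$ accordingly, and keep the same symbols.
Lemmas~\ref{sym} and~\ref{fib} are invariant under this transformation.
Now $I\in\mathcal V$, and $S$ has density proportional to $e^{-\Phi}$, where
\[ \Phi(S)=\tau\big(S-(I-\gamma)\log S\big),\qquad \gamma_i=\frac{p+1}{n_i}I_p . \]
Put
\[ Z=S-I,\qquad R=S-M,\qquad Q=\nabla u=M^{-1}RS^{-1},\qquad D_0=D(S,I), \]
and let $\Lambda$ be the largest of $\|S^{\pm1}\|$ and $\|M^{\pm1}\|$.
Note that $D(S,M)\le D_0$.

By the Bartlett decomposition \cite{And}, the contribution of group $i$ to $2D_0$ is a sum of independent variables
\begin{equation}\label{bart}
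\chi^2_{p(p-1)/2}+\sum_{l=0}^{p-1}\Big(W_l-n_i-n_i\log\frac{W_l}{n_i}\Big),\qquad W_l\sim\chi^2_{n_i-l}.
\end{equation}

\begin{lem}\label{mom}
Fix $j\ge1$. If $C_0=C_0(K,j)$ is large enough and $n\ge C_0p$, then the $L^j$ norms of
\[ \Lambda,\qquad \|Z\|/\eta,\qquad D_0/N,\qquad (|Z|+|R|+|Q|)/\sqrt N \]
are bounded in terms of $K$ and $j$.
Moreover, $\PP(\Lambda>K_1)\lesssim e^{-cn}$ for some $K_1=K_1(K)$.
\end{lem}

Only finitely many values of $j$ are used below.

\begin{proof}
For a unit vector $z$, we have $n_iz'S_iz\sim\chi^2_{n_i}$ and $n_i/(z'S_i^{-1}z)\sim\chi^2_{n_i-p+1}$.
A $1/4$-net of the sphere and chi-square tail bounds give
\[ \PP(\|Z\|>s)\le2k9^pe^{-cn\min(s,s^2)},\qquad \PP(\|S^{-1}\|>s)\le k9^p(C/s)^{n/4}. \]
Since $k\le e^{Kp}$, these prove the claims for $\|Z\|$ and for $\|S^{\pm1}\|$.

If $W$ denotes the $l$-th summand in \eqref{bart}, a gamma integral and Stirling's formula give $\E[e^{W/4}]\le C^{l+1}$.
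Hence $\E[e^{D_0/2}]\le e^{CN}$, which proves the claim for $D_0$.

Every eigenvalue $y$ of $S$ or $M^{-1}S$ satisfies $y-1-\log y\le2D_0/n$.
Thus $\Lambda\lesssim e^{4D_0/n}$, which proves the claims for $\Lambda$ under (a).
Under (b), recall that the eigenvalues of $M_i$ were Rayleigh quotients of $S_i$ before the transformation.
Hence $\|M^{\pm1}\|\le K\|S^{\pm1}\|$ after it.

Finally, $y-1-\log y\ge(y-1)^2/(2\max(1,y))$ bounds $|Z|+|R|+|Q|$ by $C\sqrt{D_0}$ times a fixed power of $\Lambda$.
\end{proof}

For $n\ge C_0p$, Lemma~\ref{lc}(i) gives
\begin{equation}\label{poin}
\V[f(S)]\le2\E[\Lambda^2|\nabla f|^2].
\end{equation}
Integrations by parts in $S$ below are justified by inserting a cutoff function of $D_0/m$.
It has compact support in the positive definite cone, and Lemma~\ref{mom} allows $m\to\infty$.

\begin{lem}\label{flow}
Let $n\ge C_0p$ and $v=Z+(Z^2-\gamma)/3$.
If $\varphi$ has a bounded continuous derivative, then
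\[ \frac d{dt}\E[\varphi(T_t)]\Big|_{t=0}=\E\big[\varphi'(T)(T-\ip Qv)\big]+O\Big(\rho\sqrt{\V[\varphi(T)]/N}\Big). \]
\end{lem}

\begin{proof}
At time $t$, the density of $S$ with respect to $\prod_i(\det S_i)^{-(p+1)/2}dS$ is proportional to $\exp(-e^tD_0)$, and $T_t=2e^tu(S)$.
The derivative therefore equals $\E[T\varphi'(T)]-\Cov[\varphi(T),D_0]$.
Integration by parts gives
\[ 2\E[\varphi'(T)\ip Qv]=\Cov\big[\varphi(T),\ip{\nabla\Phi}v-\operatorname{div}v\big]. \]
Here $\nabla\Phi=(Z+\gamma)S^{-1}$ and $\operatorname{div}v=\frac23\tau(\gamma Z)+{\rm const}$.
Thus
\[ \ip{\nabla\Phi}v-\operatorname{div}v=2D_0+\tau(\zeta(Z))+{\rm const}, \]
where, treating $\gamma$ as a scalar in each block,
\[ \zeta(z)=\frac{z^2+z^3/3}{1+z}-2\{z-\log(1+z)\}-\frac{\gamma z^2+\gamma^2}{3(1+z)} . \]
The first two terms cancel through order three.
Hence $|\zeta'(z)|$ is at most $C(|z|^3+\gamma|z|+\gamma^2)$ times a fixed power of $\Lambda$ on the spectrum of $Z$.
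We have $\|\gamma\|\lesssim\eta^2$ and $|\gamma|^2\lesssim N$.
So \eqref{poin} and Lemma~\ref{mom} give $\V[\tau(\zeta(Z))]\lesssim\eta^4N=\rho^2/N$.
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{Proofs for Section 2}\label{s5}

\subsection{Proof of Proposition~\ref{p1}}

Since $\E[\log\chi^2_m]\ge\log m-2/m$, the $l$-th summand in \eqref{bart} has mean at most
\[ n_i\log\frac{n_i}{n_i-l}+\frac{2n_i}{n_i-l}. \]
If $n_i\ge2p$, this is at most $2l+4$.
If $n_i<2p$, the sum over $l$ is at most $n_i^2+2n_ip$.
Hence $\E[T]\le2\E[D_0]\lesssim N$.
The variance bound follows from \eqref{poin}, $\nabla T=2Q$ and Lemma~\ref{mom}. \qed

\subsection{Estimates conditional on the estimator}

It suffices to prove Lemmas~\ref{l1} and~\ref{l2} at $t=0$, since the same argument applies to the degrees of freedom $e^tn_i$.
We assume $n\ge C_0p$ and drop the subscript $t$.
Let
\[ \Omega=\big\{\|M^{\pm1}\|\le K_1,\ K_1^{-2}M\preceq S\preceq K_1^2M\big\}\supset\{\Lambda\le K_1\}, \]
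and let $\E_\Omega$ denote expectation given $\Omega$.
If a random variable has $L^2$ norm $O(N)$, replacing $\E$ by $\E_\Omega$ changes its mean by $O(Ne^{-cn})=O(\rho)$.
We make such replacements without comment.

A bar denotes expectation given $M$ and $\Omega$.
For fixed $M$, the event $\Omega$ restricts $R$ to a compact convex $G_M$-invariant set.
By Lemma~\ref{fib}, both parts of Lemma~\ref{lc} therefore apply to the conditional law.
On $\Omega$, the matrices $S$, $M$, $\bar S$ and their inverses are bounded, the two inner products are comparable, and $\Pi$ is bounded.

The unweighted Frobenius norm satisfies $p\|X\|_F^2\le2\eta^2|X|^2$.
Hence the Hilbert--Schmidt and nuclear norms of operators on $\mathbb S$ satisfy
\begin{equation}\label{ops}
\|L_X\|_\HS\lesssim\eta|X|,\qquad \|L_{X\tilde X}\|_1\lesssim\eta^2|X||\tilde X|,\qquad \|P_X\|_1\lesssim\eta^2|X|^2 .
\end{equation}
Similarly, $\|P_X-P_{\tilde X}\|_\HS\lesssim\eta|X-\tilde X|$ for bounded $X$ and $\tilde X$.

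Let $r_1,\dots,r_\nu$ be the coordinates of $R$ in a basis of $\mathcal N_M$ that is orthonormal for $\ip\cdot\cdot_M$.
Put $f_j=\partial\Phi/\partial r_j$ and $H=(\partial^2\Phi/\partial r_j\partial r_l)$.
The Hessian of $\Phi$ on $\mathbb S$ is $(I-\gamma)P_{S^{-1}}$.
Comparing it with $P_{M^{-1}}$ shows that $H^{\pm1}$ are bounded on $\Omega$ and
\begin{equation}\label{H}
\E_\Omega\|H-I\|_\HS^2\lesssim\eta^2\E_\Omega|R|^2+N\eta^4\lesssim\rho .
\end{equation}
By Lemma~\ref{lc}(i), the symmetric bilinear form
\[ B(f,h)=\ol{\nabla_rf'H^{-1}\nabla_rh}-\Cov[f,h\mid M,\Omega] \]
is nonnegative definite.
Define
\[ b=\sum_{j=1}^\nu\{B(r_j,r_j)+B(f_j,f_j)\},\qquad q=\E_\Omega\big[b+|\bar R|^2\big],\qquad \delta=\rho+\sqrt{\rho q}. \]
This is the number $q$ in Lemmas~\ref{l1} and~\ref{l2}.
For random variables, write $W\approx\tilde W$ if $\E_\Omega|W-\tilde W|\lesssim\delta$.
This relation is preserved by taking bars.

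Put $Y=R-\bar R=Z-\bar Z$, and call $Z$, $\bar Z$ and $Y$ \emph{small}.
By Lemma~\ref{mom} and Jensen's inequality, their operator norms are $O(\eta)$ in $L^8$.
Their norms $|\cdot|$, and also $|\bar R|$, are $O(\sqrt N)$ in $L^8$.
In addition, $\E_\Omega|\bar R|^2\le q$.
By H\"older's inequality, $\tau$ of a product of bounded matrices is $\approx0$ if the product contains one of the following:
\begin{itemize}
\item[(N1)] four small factors;
\item[(N2)] a small factor, $\bar R$, and another factor that is small or $\bar R$;
\item[(N3)] $\gamma$, and two factors that are small or $\bar R$.
\end{itemize}
Indeed, the mean absolute value is $O(\eta^2N)$ in cases (N1) and (N3), and $O(\eta\sqrt{qN})$ in case (N2).
We have $S-I=Z$, $\bar S-I=\bar Z$ and $M-I=\bar Z-\bar R$.
So, in a product with three small factors, we may replace $S^{-1}$, $\bar S^{-1}$ and $M^{-1}$ by $I$.

Finally, put $v_0=\nabla\Phi=(Z+\gamma)S^{-1}$, $v_1=Z$, and
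\[ \Xi=\tau(QZ^2),\qquad A=\tr(\Pi L_{\bar Z}),\qquad \beta=\E_\Omega[A],\qquad \Delta=\nu-\E\ip Qv . \]
The variable $\Xi$ is the skewness term mentioned in the introduction.
The next proof uses the principle that near equality in a Poincar\'e inequality gives an approximate integration by parts, as in Courtade and Fathi \cite{CF}.

\begin{lem}\label{cub}
The following hold.
\begin{itemize}
\item[(i)] $\ol{\tau(Y^3)}\approx0$ and $\ol{\tau(Y^2\bar Z)}\approx A$.
\item[(ii)] $\bar\Xi\approx2A$ and $\E_\Omega|\Xi-2A|\lesssim\delta+\sqrt\rho$.
\item[(iii)] $\ip Qv\approx\ip Q{v_j}+(\frac43-j)\Xi$ for $j=0,1$, and $\ol{\ip{R-Q}{v_0}}\approx3A$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $\Psi$ be $Y^2$ or $L_{\bar Z}Y$, regarded as a function of $R$ for fixed $M$.
Its derivative $d\Psi$ is $2L_Y$ or $L_{\bar Z}$, so $\E_\Omega\|d\Psi\|_\HS^2\lesssim\rho$ by \eqref{ops}.
Let $h_j$ be the coordinates of $\Pi\Psi$.
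Since $Y\in\mathcal N_M$,
\[ \sum_jB(r_j,h_j)=\ol{\tr\big(H^{-1}\,\Pi\,d\Psi|_{\mathcal N_M}\big)}-\ol{\ip Y\Psi_M}. \]
By the Cauchy--Schwarz inequality for $B$, the left-hand side has absolute value at most $C\big(b\,\ol{\|d\Psi\|_\HS^2}\big)^{1/2}$, so it is $\approx0$.
By \eqref{H} we may replace $H^{-1}$ by $I$.
Therefore
\[ \ol{\tau(Y\Psi)}\approx\ol{\ip Y\Psi_M}\approx\tr(\Pi\,\ol{d\Psi}). \]
The last trace is $0$ in the first case and $A$ in the second.

(ii) By (N1) and (N2),
\[ \Xi\approx\tau(YZ^2)=\tau(Y^3)+2\tau(Y^2\bar Z)+\tau(Y\bar Z^2). \]
As $\bar Y=0$, part (i) gives $\bar\Xi\approx2A$.
The gradient of $\tau(YZ^2)$ in $R$ has norm at most $C(\|Y\|+\|Z\|)|Z|$.
By Lemma~\ref{lc}(i), the conditional variance of $\tau(YZ^2)$ has mean $O(\rho)$.
This gives the second claim.

(iii) Lemma~\ref{sym} gives $\tau(\gamma M^{-1}R)=0$.
Hence, by (N3),
\[ \tau(\gamma QS^{-m})=\tau\big(\gamma M^{-1}R(S^{-m-1}-I)\big)\approx0\qquad(m=0,1). \]
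Together with $ZS^{-1}=Z-Z^2S^{-1}$, this gives $\ip Qv\approx\ip QZ+\Xi/3$ and $\ip Q{v_0}\approx\ip QZ-\Xi$.
Next,
\[ R-Q=M^{-1}(\bar Z-\bar R)RS^{-1}+RZS^{-1}, \]
so (N1)--(N3) give $\ip{R-Q}{v_0}\approx\tau(\bar ZYZ)+\tau(YZ^2)$.
By (i), the conditional means of these two terms are $\approx A$ and $\approx2A$.
\end{proof}

\begin{lem}\label{def}
It holds that
\[ \tfrac12\E_\Omega[b]\le\Delta-\tfrac13\beta+C\delta,\qquad c\,\E_\Omega|\bar R|^2\le\mu+\tfrac12\E_\Omega[b]+C\delta . \]
\end{lem}

\begin{proof}
In this proof, variances and covariances are conditional on $M$ and $\Omega$.
For $g\in G_M$, take the coupling in Lemma~\ref{lc}(ii), and let $r_j^*$ be the coordinates of $R^*$.
Since $g$ is an isometry, $\sum_j\V[r_j^*]=\sum_j\V[r_j]$.
Thus
\[ \ol{\ip{v_0}R}\le\ip{\bar v_0}{g\bar R}+\sum_j\Cov[f_j,r_j^*]
\le\ip{\bar v_0}{g\bar R}+\frac12\sum_j(\V[f_j]+\V[r_j]). \]
Averaging over $g$ removes the first term, by Lemma~\ref{sym}.
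By the definition of $b$, the last sum equals
\[ \ol{\tr(H+H^{-1})}-b\le2\nu+C\,\ol{\|H-I\|_\HS^2}-b . \]
Hence $\frac12\E_\Omega[b]\le\nu-\E_\Omega\ip R{v_0}+C\rho$.
Lemma~\ref{cub} gives
\[ \E_\Omega\ip R{v_0}=\E\ip Qv-\tfrac83\beta+3\beta+O(\delta), \]
and the first claim follows.

For the second claim, we use the exact decomposition
\[ \bar T=2\,\ol{D(S,\bar S)}+2D(\bar S,M), \]
in which $2D(\bar S,M)\ge c|\bar R|^2$.
Put $\tilde Y=\bar S^{-1/2}Y\bar S^{-1/2}$.
The eigenvalues of $I+\tilde Y$ are bounded away from $0$ and $\infty$.
Taylor's formula and (N1) give
\[ 2D(S,\bar S)\approx\tau(\tilde Y^2)-\tfrac23\tau(Y^3),\qquad
\tau\big(Y(\bar S^{-1}-S^{-1})\big)\approx\tau(\tilde Y^2)-\tau(Y^3). \]
By Lemma~\ref{cub}(i), (N3) and $\bar Y=0$, it follows that
\[ 2\,\ol{D(S,\bar S)}\approx\ol{\tau\big((I-\gamma)Y(\bar S^{-1}-S^{-1})\big)}=\ol{\ip Y{v_0}}=\nu-\sum_jB(r_j,f_j)\ge\nu-\frac b2 . \]
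Taking expectations proves the second claim.
\end{proof}

\subsection{Integration by parts in the sample space}

\begin{lem}\label{ibp}
Let $\psi\ge0$ be bounded with a bounded continuous derivative.
For $j=0,1$,
\begin{align*}
\E[\psi(T)\ip Q{v_j}]\le{}&\E[\nu\psi(T)+2T\psi'(T)]+(j-2)\E_\Omega[\psi(T)A]\\
&+C\|\psi\|_\infty\rho+C\sqrt N\|\psi'\|_\infty(\delta+\sqrt\rho).
\end{align*}
\end{lem}

\begin{proof}
Let $a=\Id+jL_Z$.
This operator is $\Id$ or $L_S$, so it is positive definite.
An orthonormal basis $(E_m)$ of $\mathbb S$ satisfies $\sum_mE_m^2=\gamma$.
It follows that $-\operatorname{div}(ae^{-\Phi})=v_je^{-\Phi}$.

By Lemma~\ref{fib}, $u$ is the sum of a concave function and a smooth one.
By Alexandrov's theorem \cite{EG}, it has a second-order expansion almost everywhere, with Hessian $\nabla^2u$.
Its distributional Hessian is $\nabla^2u\,dS$ plus a nonpositive definite singular measure.
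Integration by parts therefore gives
\begin{equation}\label{st}
\E[\psi(T)\ip Q{v_j}]\le\E[\psi(T)\tr(a\nabla^2u)]+2\E[\psi'(T)\ip Q{aQ}].
\end{equation}

For $h\in\mathbb S$ and $\xi\in\mathcal T_M$, take a curve $M(s)$ in $\mathcal V_0$ with $M(0)=M$ and velocity $\xi$ at zero.
Then $u(S+sh)\le D(S+sh,M(s))$, with equality at $s=0$.
Comparing second derivatives gives
\begin{equation}\label{hess}
\nabla^2u(h,h)\le|h|_S^2-2\ip h\xi_M+\ip\xi{J_M(R)\xi}_M .
\end{equation}
With $\xi=0$, this shows that $\tr(a\nabla^2u)\le N\Lambda^3$, which suffices outside $\Omega$.

On $\Omega$, let $G$ be an independent standard Gaussian element of $\mathbb S$, and take
\[ h=a^{1/2}G,\qquad \tilde h=M^{1/2}GM^{1/2},\qquad \xi=(\Id-\Pi)\tilde h . \]
Then $\xi$ is standard Gaussian in $(\mathcal T_M,\ip\cdot\cdot_M)$.
By Lemma~\ref{sym}, the last term of \eqref{hess} has mean $d=\E_G|\xi|_M^2$.
Since $|h-\xi|_M^2\le|\Pi h|_M^2+|h-\tilde h|_M^2$, we obtain
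\begin{equation}\label{three}
\tr(a\nabla^2u)\le\tr\big(a(P_{S^{-1}}-P_{M^{-1}})\big)+\tr(\Pi aP_{M^{-1}})+C\|a^{1/2}-P_{M^{1/2}}\|_\HS^2 .
\end{equation}
Put $F=M-I$ and $\varrho=\eta^2(|Z|^2+|R|^2+|\bar R|^2)$, so that $\E_\Omega[\varrho]\lesssim\rho$.
Comparing both operators in the last term with $\Id$ shows that this term is $O(\varrho)$.
By \eqref{ops}, modulo operators of nuclear norm $O(\varrho)$,
\begin{gather*}
aP_{S^{-1}}\equiv\Id+(j-2)L_Z,\qquad aP_{M^{-1}}\equiv\Id+jL_Z-2L_F,\\
L_Z-L_F\equiv L_{RM^{-1}},\qquad L_{\bar Z}-L_F\equiv L_{\bar RM^{-1}} .
\end{gather*}
Both $R$ and $\bar R$ lie in $\mathcal N_M$.
By Lemma~\ref{sym}, the first term on the right of \eqref{three} is $O(\varrho)$, and the second is $\nu+(j-2)A+O(\varrho)$.

It remains to treat the last term of \eqref{st}.
On $\Omega$, both $\ip Q{aQ}$ and $T$ equal $|R|^2\{1+O(\|Z\|+\|R\|)\}$.
Moreover, $\|R\|\le\|Y\|+\eta|\bar R|$.
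Hence
\[ \E_\Omega|\ip Q{aQ}-T|\lesssim\eta N(1+\sqrt q)\le\sqrt N(\sqrt\rho+\delta). \]
Substituting these bounds in \eqref{st} proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{l1}}

Take $\psi=1$ in Lemma~\ref{ibp}.
Together with Lemma~\ref{cub}, it gives
\[ \nu-\Delta\le\nu+(j-2)\beta+2\big(\tfrac43-j\big)\beta+C\delta\qquad(j=0,1). \]
The coefficient of $\beta$ is $2/3$ for $j=0$ and $-1/3$ for $j=1$.
So, for large enough $C$, the number $\tilde\Delta=\Delta+C\delta$ satisfies $\tilde\Delta\ge|\beta|/3+\delta$.
Lemma~\ref{def} then gives $\E_\Omega[b]\lesssim\tilde\Delta$ and $q\le C'(\tilde\Delta+\mu_+/2)$ for a constant $C'$.
Therefore
\[ \Delta\ge\frac q{C'}-\frac{\mu_+}2-C\rho-C\sqrt{\rho q}\ge cq-\frac{\mu_+}2-C\rho . \]
Lemma~\ref{flow} with $\varphi(y)=y$ and Proposition~\ref{p1} give $\mu'=\mu+\Delta+O(\rho)$.
The lemma follows. \qed

\subsection{Proof of Lemma~\ref{l2}}

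By Lemma~\ref{cub}(iii),
\[ \ip Qv\approx\tfrac13\ip Q{v_0}+\tfrac23\ip Q{v_1}+\tfrac23\Xi . \]
Multiply by $\psi(T)$ with $\psi=\varphi'$, and take expectations.
Apply Lemma~\ref{ibp} to the first two terms and Lemma~\ref{cub}(ii) to the third.
The total coefficient of $\E_\Omega[\psi(T)A]$ is $-\frac23-\frac23+\frac43=0$.
Hence
\[ \E[\varphi'(T)\ip Qv]\le\E[\nu\varphi'(T)+2T\varphi''(T)]+C\big(\|\varphi'\|_\infty+\sqrt N\|\varphi''\|_\infty\big)(\delta+\sqrt\rho). \]
Since $\V[\varphi(T)]\le1$, the claim follows from Lemma~\ref{flow}. \qed

\subsection{Proof of Theorem~\ref{low}}

We return to the original coordinates.
Let $T^{(i)}(U)\ge0$ be the $i$-th summand in \eqref{T}.
Let $W=(w_1,\dots,w_p)$ be an orthonormal eigenbasis of $S_1$, with eigenvalues $e^{y_1},\dots,e^{y_p}$.
Then
\[ T\le T^\circ:=\sum_{i\ge2}T^{(i)}(W). \]
By independence and orthogonal invariance, the joint law of $W'S_iW$ $(i\ge2)$ does not depend on $\Sigma_1$ or $n_1$.
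The Bartlett decomposition shows that $T^\circ$ has the law of $-\sum_{i\ge2}\sum_{j<p}n_i\log B_{ij}$, with independent $B_{ij}\sim{\rm Beta}((n_i-j)/2,j/2)$.

The density of $-\log B_{ij}$ divided by that of $\chi^2_j/(n_i-j/2)$ is proportional to
\[ e^{jy/4}\Big(\frac{1-e^{-y}}y\Big)^{j/2-1}. \]
This ratio is increasing, because the logarithmic derivative of $(1-e^{-y})/y$ lies in $[-1/2,0]$.
Thus $-n_i\log B_{ij}$ is stochastically at least $(1+j/(2n_i))\chi^2_j$.
Hence $T^\circ$ is stochastically at least $X+X^*$.

It remains to show that $T^\circ-T\to0$ in probability.
For a unit vector $z$, put
\[ \pi_l=(w_l'z)^2,\qquad \bar y=\sum_l\pi_ly_l,\qquad \kappa(z)=\log\sum_l\pi_le^{y_l-\bar y}\ge0 . \]
The sum of $n_1\kappa(z)$ over the columns $z$ of $U$ is $T^{(1)}(U)$.
Let $\sigma=\min_{l\ne m}|y_l-y_m|$.
All indices but at most one satisfy $|y_l-\bar y|\ge\sigma/2$, and $e^y-1-y\ge c\min(|y|,y^2)$.
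So every column of a minimizer $U$ satisfies
\[ c\,(1-\max_l\pi_l)\min(\sigma,\sigma^2)\le e^{\kappa(z)}-1\le e^{T^\circ/n_1}-1 . \]
In limit (a), the ratios of sample to population eigenvalues, and their reciprocals, are $O_P(1)$.
Hence $\sigma\to\infty$ in probability.
In limit (b), $\sigma$ has a positive limit and $T^\circ/n_1\to0$ in probability.
In both cases the distance from $W'U$ to the signed permutation matrices tends to zero in probability.
The functions $T^{(i)}$ are continuous and are unchanged by signed permutations of the columns.
Therefore $T\ge\sum_{i\ge2}T^{(i)}(U)=T^\circ-o_P(1)$. \qed

\end{document}
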